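# A Short Proof That Non-convex Losses Have Multimodal Risks

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Ding, Vishwanathan, Warmuth and Denchev that a non-convex margin loss has, on some dataset, an empirical risk with two local minima. The dataset has three distinct points, and its analysis takes one limit and one inequality. The proof covers every continuous non-convex loss which is bounded below and has a nonzero derivative at the origin. It also closes a gap in the original argument, where the second minimum can escape to infinity. Examples show that the lower bound, the three points and the count of two minima are all sharp.

## 1. Introduction

A linear classifier is usually trained on examples $(\mathbf{x}_1,y_1),\ldots,(\mathbf{x}_m,y_m)$, with $y_i\in\{\pm1\}$, by minimizing an empirical risk

$$R(\boldsymbol{\theta})=\sum_{i=1}^m L\big(y_i\langle \mathbf{x}_i,\boldsymbol{\theta}\rangle\big). \tag{1}$$

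A convex loss $L$ makes $R$ convex, but can leave the classifier vulnerable to label noise (Long and Servedio, 2010). This has motivated non-convex losses such as the $t$-logistic loss (Ding and Vishwanathan, 2010) and its two-temperature extension (Amid et al., 2019).

Theorem 10.1 of Ding et al. (2011) describes the price of this choice. It asserts that if $L$ is smooth at $0$ and

$$L'(0)<0,\qquad L'(u_1)>L'(0),\qquad L'(u_2)>L'(0)\qquad\text{for some } u_1<0<u_2, \tag{2}$$

then some one-dimensional dataset has a risk with at least two local minima. Earlier, Sontag and Sussmann (1989) found a non-global local minimum for a sigmoid neuron with squared error. Auer et al. (1996) produced many local minima for bounded losses by placing examples at widely separated scales. These results do not cover unbounded losses such as the $t$-logistic loss, and the argument of Ding et al. is the only one we know in the generality of (2).

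That argument balances one distant example against many copies of a nearby one. It bounds $L'$ on a neighborhood of $0$, tunes the position and the multiplicity to this bound, and estimates $R'$ at three points. The signs found are $-,+,-$. They give one local minimum, but the risk may then decrease forever, and for the probit loss no dataset of this form has a second one (Section 5.1).

Our proof compares only values of the risk, and it yields both minima. We keep from Ding et al. the idea of setting one example against many smaller ones, and from Auer et al. the use of separated scales. We also use the classical observation that a non-convex function can be given a bump by subtracting a linear function (see Khanh and Lassonde, 2015). The new step is to build this linear function from two groups of small examples, of sizes $n$ and $n^2$. Far from the origin the larger group outweighs everything else and forces the risk back up.

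Section 2 fixes the terminology, and Section 3 contains the whole proof. Section 4 applies the theorem to $t$-logistic regression and gives a short derivation of the robustness bound for that model. We discuss sharpness in Section 5 and conclude in Section 6.

## 2. Losses and Multimodality

Throughout, $L:\mathbb{R}\to\mathbb{R}$ is continuous. A dataset is a finite list of examples, with repetitions allowed as in Ding et al. (2011). Features are one-dimensional unless stated otherwise.

If all features are zero, the risk is constant and every point is a local minimum. To exclude this, we ask for a barrier between the minima.

**Definition 2.1** *A function $R:\mathbb{R}\to\mathbb{R}$ is multimodal if it has local minima $\theta_-<\theta_+$ such that $R(b)>\max\{R(\theta_-),R(\theta_+)\}$ for some $b$ between them.*

We take a loss to be bounded below. Ding et al. do not state this convention, but all of their losses are non-negative, and their theorem is false without a lower bound. Section 5.2 gives the counterexample and proves the version that remains true, in which one minimum may lie at infinity.

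## 3. Multimodality of Non-convex Losses

**Theorem 3.1** *Let $L$ be continuous, bounded below, and differentiable at $0$ with $L'(0)\neq0$. If $L$ is not convex, then some dataset with at most three distinct examples has a multimodal risk.*

**Proof** Subtract a constant so that $L(0)=0$, and let $L\ge -B$. As $L$ is not convex, there are $a<b<c$ such that its graph at $b$ lies strictly above the chord from $a$ to $c$. For every $s$ close enough to the slope of this chord, $F(\theta)=L(\theta)-s\theta$ satisfies

$$F(b)>\max\{F(a),F(c)\}.$$

Fix such an $s\neq0$. We may assume $s>0$, since replacing $L(u)$ by $L(-u)$ only flips the labels. Then $F(\theta)\ge -B-s\theta\to\infty$ as $\theta\to-\infty$, so $F(a_0)>F(a)$ for some $a_0<a$.

Since $L'(0)\ne0$, we can choose $v$ with $L(v)>0$, and then $w$ with $(v+w)L'(0)=-s$. Take one example at $1$, $n$ examples at $w/n$, and $n^2$ examples at $v/n^2$, all with label $+1$. Their risk is

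$$R_n(\theta)=L(\theta)+n\,L\!\left(\frac{w\theta}{n}\right)+n^2L\!\left(\frac{v\theta}{n^2}\right). \tag{3}$$

As $n\to\infty$, the definition of $L'(0)$ and the lower bound on $L$ give, respectively,

$$R_n(\theta)\to L(\theta)+(w+v)L'(0)\,\theta=F(\theta)\quad\text{for each fixed }\theta, \tag{4}$$

$$R_n(n^2)\ge n^2L(v)-(n+1)B\to\infty. \tag{5}$$

Hence for large $n$ we have $a_0<a<b<c<n^2$ and

$$R_n(a_0)>R_n(a)<R_n(b)>R_n(c)<R_n(n^2).$$

The minima of $R_n$ over $[a_0,b]$ and over $[b,n^2]$ are therefore attained at interior points, and both are smaller than $R_n(b)$. ■

**Corollary 3.2 (Theorem 10.1 of Ding et al., 2011)** *Every continuous loss which is bounded below and satisfies (2) has a multimodal risk on some dataset.*

**Proof** A convex function cannot have $L'(u_1)>L'(0)$ with $u_1<0$, so Theorem 3.1 applies. ■

Neither the condition on $u_2$ nor smoothness near $0$ was needed. Continuity served only to attain the two minima, so lower semicontinuity would suffice. Moreover, a convex risk is never multimodal. Thus, under the other hypotheses of Theorem 3.1, *a multimodal risk exists if and only if $L$ is not convex.*

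The result extends to dimension $d$ by the product construction of Auer et al. (1996). Place a copy of the dataset on each coordinate axis. The risk becomes $\sum_{j=1}^d R_n(\theta_j)$, which has at least $2^d$ local minima.

## 4. $t$-logistic Regression

Fix $t>1$, let $\log_t p=(1-p^{1-t})/(t-1)$ for $p>0$, and let $\exp_t$ be its inverse. Given $C\ge2$ classes with scores $u_c=\langle\boldsymbol{\theta}_c,\mathbf{x}\rangle$, the $t$-logistic model assigns the probabilities

$$p_c=\exp_t(u_c-g),\qquad\text{where } g \text{ solves }\ \sum_{c=1}^C\exp_t(u_c-g)=1. \tag{6}$$

The sum exceeds $1$ at $g=\max_c u_c$, has a negative derivative in $g$, and tends to $0$ as $g\to\infty$. So $g$ is unique, and it is smooth in the scores by the implicit function theorem.

### 4.1 Multimodality

For two classes with scores $\pm u/2$, the loss is $L(u)=-\log p$, where $\log_t p-\log_t(1-p)=u$. It is smooth and positive, and $L'(0)<0$. For $u\le0$ we have $p\le1/2$, and so

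$$p^{1-t}=(1-p)^{1-t}+(t-1)|u|\le 2^{t-1}+(t-1)|u|.$$

Thus $L$ grows at most logarithmically as $u\to-\infty$ and falls below its tangent at $0$. It is therefore not convex, and Theorem 3.1 applies for every $t>1$.

### 4.2 Robustness

Ding et al. (2011, Section 6.2) measure the influence of an example $(\mathbf{x},y)$ by $I=\langle\boldsymbol{\theta},-\nabla_{\boldsymbol{\theta}}\log p_y\rangle$. They argue that $I$ is bounded using a case distinction and L'Hôpital's rule. One can instead compute it exactly.

**Proposition 4.1** *For all $\mathbf{x}$, $y$ and $\boldsymbol{\theta}$,*

$$I=\frac1{t-1}\left(1-\frac{p_y^{t-1}}{\sum_c p_c^t}\right),\qquad\text{and hence}\qquad \frac{1-C^{t-1}}{t-1}\le I\le\frac1{t-1}.$$

**Proof** Replace $\boldsymbol{\theta}$ by $\lambda\boldsymbol{\theta}$, and let a dot denote the derivative at $\lambda=1$, so that $I=-\dot p_y/p_y$. Differentiating $\log_t p_c=\lambda u_c-g$ gives

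$$p_c^{-t}\dot p_c=u_c-\dot g=\log_t p_c+g-\dot g.$$

Equivalently, $(t-1)\dot p_c=\kappa p_c^t-p_c$, where $\kappa=1+(t-1)(g-\dot g)$ does not depend on $c$. Since $\sum_c\dot p_c=0$, we get $\kappa=1/\sum_c p_c^t$, which proves the identity. The bounds follow from $0<p_y\le1$ and Jensen's inequality $\sum_c p_c^t\ge C^{1-t}$. ■

## 5. Discussion

### 5.1 Sharpness of the Construction

**Three distinct examples are needed.** The probit loss $L(u)=(1-\operatorname{erf}(u))/2$ satisfies (2) and appears in Table 7 of Ding et al. (2011). Suppose that the products $y_ix_i$ take only two values $\alpha$ and $\beta$, with multiplicities $k$ and $l$. Then

$$-\sqrt{\pi}\,e^{\alpha^2\theta^2}R'(\theta)=k\alpha+l\beta\,e^{(\alpha^2-\beta^2)\theta^2}.$$

The right side either vanishes identically or has at most two zeros. Two local minima would have a third critical point between them, so $R$ is constant or has at most one local minimum. The dataset of Ding et al. has two distinct examples and $R'(0)\ne0$. No choice of its constants can therefore supply the missing minimum.

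**Only two minima can be guaranteed.** The non-negative loss $L(u)=(u-1)^2(u+2)^2$ satisfies (2), since $L'(0)=-4$ and $L'(-2)=L'(1)=0$. Each of its non-constant risks is a quartic, and so has at most two local minima.

**The condition $L'(0)\ne0$ cannot be dropped.** The loss $L(u)=u^2/(1+u^2)$ is not convex. Each of its risks is a non-decreasing function of $|\theta|$, and so is not multimodal.

### 5.2 Functions Which Are Not Bounded Below

The function $L(u)=u^3+u^2-u$ satisfies (2), since $L'(0)=-1$, $L'(-1)=0$ and $L'(1)=4$. Its risk is a polynomial of degree at most three in which $\theta^2$ has coefficient $\sum_i x_i^2$. Unless all features vanish, this polynomial is non-constant and has at most one local minimum.

So (2) alone cannot give two finite minima. It does give two valleys, one of which may extend to infinity. This is what the sign pattern in the original argument establishes, and it also follows from (4).

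**Proposition 5.1** *Let $L$ be continuous and satisfy (2), with no lower bound assumed. There are a dataset and a point $b$ such that the risk $R$ has a local minimum to the right of $b$ with value below $R(b)$, and $\inf_{\theta\le b}R(\theta)<R(b)$. This infimum is either attained at a second local minimum or approached along a sequence tending to $-\infty$.*

**Proof** Assume $L(0)=0$. Choose $s$ with $L'(0)<s<\min\{L'(u_1),L'(u_2)\}$, and put $F(\theta)=L(\theta)-s\theta$. Let $b$ maximize $F$ on $[u_1,0]$ and let $c$ minimize $F$ on $[0,u_2]$. The signs of $F'$ at $u_1,0,u_2$ are $+,-,+$. Hence $u_1<b<0<c<u_2$ and

$$F(u_1)<F(b)>F(c)<F(u_2).$$

Take $v=0$ and $w=-s/L'(0)$ in (3). The limit (4) uses no lower bound, so $R_n$ satisfies the same inequalities for large $n$. Its minimum over $[b,u_2]$ is then interior and below $R_n(b)$. Its infimum over $(-\infty,b]$ is at most $R_n(u_1)<R_n(b)$, and the last assertion follows by continuity. ■

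## 6. Conclusion and Outlook

Many small examples act on the risk as a linear term, and a linear term turns any failure of convexity into a barrier. Splitting these examples into groups of sizes $n$ and $n^2$ traps a minimum on each side of the barrier. This proves the multimodality theorem and shows that non-convexity is the exact condition for it.

The dataset is a worst case. Under suitable assumptions on the data distribution, a non-convex risk can have a unique local minimum in a prescribed ball with high probability (Mei et al., 2018). It would be useful to know which models of label noise give the $t$-logistic risk this property.

## References

E. Amid, M. K. Warmuth, and S. Srinivasan. Two-temperature logistic regression based on the Tsallis divergence. In *AISTATS*, 2019. arXiv:1705.07210.

P. Auer, M. Herbster, and M. K. Warmuth. Exponentially many local minima for single neurons. In *Advances in Neural Information Processing Systems 8*, pages 316–322. MIT Press, 1996.

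N. Ding and S. V. N. Vishwanathan. $t$-Logistic regression. In *Advances in Neural Information Processing Systems 23*, pages 514–522, 2010.

N. Ding, S. V. N. Vishwanathan, M. Warmuth, and V. Denchev. $t$-Logistic regression. Manuscript, 2011.

P. D. Khanh and M. Lassonde. Linear perturbations of quasiconvex functions and convexity. arXiv:1502.03897, 2015.

P. Long and R. Servedio. Random classification noise defeats all convex potential boosters. *Machine Learning*, 78(3):287–304, 2010.

S. Mei, Y. Bai, and A. Montanari. The landscape of empirical risk for nonconvex losses. *Annals of Statistics*, 46(6A):2747–2774, 2018.

E. D. Sontag and H. J. Sussmann. Backpropagation can give rise to spurious local minima even for networks without hidden layers. *Complex Systems*, 3:91–106, 1989.
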